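# The annotation frontier for multistage causal functionals estimated from separate samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the value of unannotated records when a causal target chains several unknown conditional laws, each learned from its own independent sample. A stage has finitely many cells. Its annotated records show a cell and a response, and its auxiliary records show only the cell. The target is the mean bounded payoff of a known rule that consults each stage at most once. Each cell is sampled with at least $\epsilon$ times the probability that the rule selects it.

For arbitrary stagewise sample sizes, alphabets and overlap levels, we find the minimax mean-squared risk in the worst case over rules, up to constants depending only on the number of stages. Every set of stages contributes a geometric-mean term that auxiliary records cannot remove.

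With at most $H$ stages, $d$ cells in total, and $n$ annotated records out of $N$ at each stage, the risk is, up to universal constants,

$$\min\Big\{1,\ \frac1{\epsilon n}+\Big(\frac{d}{\epsilon N H_*\log(1+n\,d^{1/H_*}/N)}\Big)^2\Big\},\qquad H_*=\min\{H,\lceil\log d\rceil\}.$$

The lower bound in this formula holds already for tabular off-policy evaluation from independent transitions. Even with known marginals, a fixed small error at fixed overlap needs order $d^{1-1/H_*}/H_*$ annotations per stage. Once $H\ge\log d$, auxiliary records improve only the constant.

## 1 Introduction

In a one-stage causal study, cheap records can remove the cost of a large covariate alphabet. The outcome-annotation paper [OA] considers $n$ complete records $(X,A,Y)$ and $m$ further records $(X,A)$, where $X$ takes $d$ values. At fixed overlap, it proves that the minimax risk for the average treatment effect has order

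$$\min\Big\{1,\ \frac1n+\frac{d^2}{(n+m)^2\log^2(en)}\Big\}.\tag{1}$$

With enough auxiliary records, the number of annotations needed does not depend on $d$.

Many targets have more than one costly link. A long-term effect combines a surrogate measured in one study with an outcome measured in another. A policy value combines one-step follow-ups from many periods. We ask whether cheap records can still pay for the alphabet in such problems, and how the annotation budgets of different stages trade off.

The answer involves a quantity absent from (1). Let stage $h$ have $d_h$ cells, $n_h$ annotations and overlap level $\epsilon_h$. For a nonempty set $S$ of stages, put

$$\phi_S=\Big(\frac{\prod_{h\in S\setminus\{\min S\}}d_h}{\prod_{h\in S}\epsilon_hn_h}\Big)^{1/|S|}.\tag{2}$$

Suppose a subpopulation of mass $\beta$ is spread evenly over the cells. Then $(\beta/\phi_S)^{|S|}$ is roughly the expected number of ways to join annotated records, one per stage in $S$, into a complete path. When that number is small, the subpopulation's payoff can be hidden, whatever is known about the marginals.

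Theorem 1 shows that these linkage terms, the parametric terms and one marginal term per stage determine the risk. Linkage also controls the logarithm in the marginal term. The general form of the $\log(en)$ in (1) is the logarithm of the ratio between the uncorrected marginal error and the linkage error.

Theorem 2 treats equal budgets with constants independent of the horizon. At fixed overlap and small fixed error, known marginals reduce the annotation requirement to order $1$ for one stage, $d^{1/2}$ for two and $d^{2/3}$ for three. From about $\log d$ stages on, it is $d/\log d$, the same as with no auxiliary records.

Section 2 discusses earlier work, and Section 3 defines the experiment. Sections 4 and 5 give the theorems and estimators. Section 6 interprets them. All proofs are in the appendices.

## 2 Related work

**Discrete confounding.** Zeng et al. (2024) bracketed the supervised one-stage risk within a logarithmic factor. Tan and Syrgkanis (2026, Section 6.2) report the matching upper bound, and [OA, Theorem 4] adds auxiliary records. We borrow from [OA] the use of priors with a common random marginal and an outcome sign tied to a moment-annihilating measure. The underlying approximation method is due to Jiao et al. (2015) and Wu and Yang (2016).

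**Data fusion.** Our targets include the g-formula of Robins (1986) and the surrogate index of Athey et al. (2019). Li and Luedtke (2023) develop efficiency theory for combining conditional laws from different sources. We study finite samples in which most cells may be unobserved.

**Off-policy evaluation.** Ma et al. (2022) solve the bandit problem with a known behavior policy and use Chebyshev weights under partial knowledge. The multistage bounds of Yin and Wang (2020) and Ren et al. (2021) depend on a minimum visitation probability. They require enough data to visit every relevant cell. Reusing logged transitions without replacement, as our second estimator does, goes back to Fonteneau et al. (2010) and Mandel et al. (2016).

**Collision phenomena.** For two stages, $\phi_S^2$ is the familiar variance of a second-order U-statistic (Robins et al., 2008). Exponents $1-1/k$ occur in Kong and Valiant (2018) for a different estimation problem. Foster et al. (2022) use hidden state labels to prove lower bounds for offline reinforcement learning. Our truncation of a product of corrections by total cost is in the spirit of Sherstov (2013).

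| Work | Stages | Marginal information | Guarantee |
|---|---|---|---|
| Zeng et al. | one | none | minimax bracket |
| [OA] | one | $m$ records | minimax order at fixed overlap |
| Ma et al. | one | known, partial or none | minimax and competitive bounds |
| Yin and Wang; Ren et al. | many | not used | bounds once all relevant cells are visited |
| This paper | many | any amount at each stage | minimax order at all sample sizes |

## 3 Model and experiment

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants unless a subscript shows a dependence. Logarithms are natural.

**Definition 1 (Design and target).** A design consists of three known objects.

- Disjoint finite sets of *cells* $\mathcal Z_1,\dots,\mathcal Z_H$, with a finite response space of unrestricted size.
- A randomized *rule*. At stage $h$ it sees the earlier cells and responses, and either selects one cell of $\mathcal Z_h$ or skips the stage.
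- A *payoff* $G\in[0,1]$, a function of the complete history.

A selected cell $z$ returns an independent response with unknown law $P_z$. The target is $\tau=\mathbb E\,G$. We write $p_z$ for the probability that the rule selects $z$.

**Assumption 1 (Separate samples).** Stage $h$ has an unknown marginal $(s_z)$ on $\mathcal Z_h\cup\{\circ\}$, where $\circ$ stands for irrelevant cells and has a trivial response. We observe $n_h\ge1$ annotated records $(Z,Y)$ with $Z\sim s$ and $Y\sim P_Z$. We also observe $m_h\ge0$ auxiliary records $Z\sim s$. All records are independent, within and across stages. Put $N_h=n_h+m_h$. The value $N_h=\infty$ means that the marginal is known.

**Assumption 2 (Overlap).** For known $\epsilon_h\in(0,1]$, we have $s_z\ge\epsilon_hp_z$ for all $z\in\mathcal Z_h$.

In off-policy evaluation, a cell is a period–state–action triple, and the response is the reward and next state. Assumption 2 is then single-policy concentrability. An unknown initial law is an additional first stage with one cell. In a g-formula, a cell is a configuration of the variables on which a factor conditions.

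**Definition 2 (Minimax risks).** The minimax risk of a design is $\inf_{\hat\tau}\sup_{P,s}\mathbb E(\hat\tau-\tau)^2$ under Assumptions 1 and 2.

- Given integers $d_h\ge2$, let $R$ be its supremum over designs with $|\mathcal Z_h|\le d_h$ for all $h$.
- Given an integer $d\ge2$ and common values $n_h=n$, $N_h=N$, $\epsilon_h=\epsilon$, let $R_\epsilon(n,N,d,H)$ be its supremum over designs with $\sum_h|\mathcal Z_h|\le d$.

## 4 Main minimax results

**Definition 3 (Stagewise rates).** Put $a_h=\epsilon_hn_h$ and $b_h=\epsilon_hN_h$. With $\phi_S$ as in (2), define

$$\phi_h=\max_{S\ni h}\phi_S,\qquad x_h=\frac{d_h}{b_h\phi_h},\qquad \delta_h=\frac{d_h}{b_h\log(1+x_h)}.$$

When $N_h=\infty$, set $x_h=0$ and $\delta_h=\phi_h$.

Taking $S=\{h\}$ and using $x/(1+x)\le\log(1+x)\le x$ gives

$$1/a_h\le\phi_h\le\delta_h\le\phi_h+d_h/b_h.\tag{3}$$

**Theorem 1 (Multistage annotation frontier).** Under Assumptions 1 and 2, for all stagewise sample sizes, alphabet bounds and overlap levels,

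$$R\asymp_H\min\Big\{1,\ \sum_{h=1}^H\Big(\frac1{a_h}+\delta_h^2\Big)\Big\}.$$

Algorithm 1 attains the upper bound for every design.

**Theorem 2 (Horizon-uniform frontier).** Under Assumptions 1 and 2 with equal budgets and overlap levels, put

$$H_*=\min\{H,\lceil\log d\rceil\},\qquad n_{\rm eff}=NH_*\log\Big(1+\frac{n\,d^{1/H_*}}N\Big),$$

with $n_{\rm eff}=nH_*d^{1/H_*}$ when $N=\infty$. For all $1\le n\le N\le\infty$, $d\ge2$, $H\ge1$ and $0<\epsilon\le1$,

$$R_\epsilon(n,N,d,H)\asymp\min\Big\{1,\ \frac1{\epsilon n}+\Big(\frac d{\epsilon\,n_{\rm eff}}\Big)^2\Big\}.$$

Algorithm 2 attains the upper bound for every design. The lower bound holds already for episodic Markov models with a known initial law, termination allowed at any stage, and a binary terminal reward.

**Corollary 1 (Known marginals and saturation).**

1. If all marginals are known, then $R\asymp_H\min\{1,\sum_h a_h^{-1}+\max_S\phi_S^2\}$.
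2. In Theorem 2 with $N=\infty$, let $\eta>0$ be below a universal constant. The smallest $n$ giving risk at most $\eta^2$ has order
$$\frac1{\epsilon\eta^2}+\frac{d^{1-1/H_*}}{\epsilon\eta H_*}.$$
3. In Theorem 2, any $N\ge nd^{1/H_*}$ attains the known-marginal order. If $H\ge\log d$, then $N=n$ already attains it.

## 5 The estimators

Both estimators use Poisson subsamples, supplied by Lemma 1. They return $0$ if a required subsample is unavailable, and otherwise clip their output to $[0,1]$. When a marginal is known, auxiliary records are simulated from it.

Write $\operatorname{sinc}t=\sin t/t$. Put $f_0=1$ and

$$f_j(u)=e^{-u}\operatorname{sinc}^4(2^j\sqrt u)\quad(j\ge1).$$

Define $g_j$ by the power series $e^uf_j(u)=\sum_{k\ge0}g_j(k)u^k/k!$. Then $g_j(0)=1$, and $\mathbb E g_j(K)=f_j(u)$ for $K\sim\mathrm{Poi}(u)$.

**Algorithm 1 (Reweighted g-formula).** If $N_h=\infty$, replace it by a finite value with $x_h\le1$. Put $\vartheta_h=n_h/N_h$ and $\ell_h=\log(1+x_h)$.

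1. At stage $h$, take $\mathrm{Poi}(n_h/8)$ annotated records and, independently, $\mathrm{Poi}(N_h/8)$ cell-only records. Let $K_z$ count the latter in cell $z$.
2. If $\ell_h<1024$, set $\psi_h(k)=1/(k+\max\{1,1/\ell_h\})$. Otherwise take the largest $j$ with $4^j\le\ell_h/256$, and set $\psi_h(k)=\{1-g_j(k+1)\}/(k+1)$.
3. Let $\hat Q_z(y)$ be $\psi_h(K_z)/\vartheta_h$ times the number of annotated records equal to $(z,y)$.
4. Write $\tau$ as a sum over histories and replace every $P_z$ by $\hat Q_z$.

Over a long horizon, separately corrected stages would multiply their variance inflations. The second estimator gives all corrections along a path a single budget $L>0$. Define $w_L(\varnothing)=1$ and

$$w_L(k_1,\dots,k_J)=\sum_{\substack{j_1,\dots,j_J\ge1\\ 4^{j_1}+\dots+4^{j_J}\le L}}\ \prod_{i=1}^J\{g_{j_i-1}(k_i)-g_{j_i}(k_i)\}.$$

**Algorithm 2 (Replay with a correction budget).** Return $0$ if $\epsilon n<64$. Otherwise put

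$$\vartheta=\begin{cases}\max\{n/N,\ e^{280}d^{-1/H}\},&\log d\ge280H,\\ 1,&\log d<280H,\end{cases}\qquad L=\frac{\log(d\vartheta^H)}{35},\qquad \nu=\frac n{16\vartheta}.$$

1. At each nonempty stage, merge $\mathrm{Poi}(n/8)$ annotated and $\mathrm{Poi}(2\nu-n/8)$ cell-only records in random order. Each merged record is then annotated independently with probability $\vartheta$.
2. Send each record independently to its cell's *stack* with probability $1/2$, or to its cell's *box* $q\ge1$ with probability $1/\{2q(q+1)\}$. At stages $h\ge2$, delete the unannotated records from the stacks.
3. Run the rule $I=\lfloor\epsilon\nu/4\rfloor$ times, never reusing a stack record or a box.
   - At stage 1, take the next record in the selected cell's stack. If the stack is exhausted, open the next box and take its first record. Continue with the record's response if it exists and is annotated, and abort otherwise. If the rule skips stage 1, continue with probability $\vartheta$. In every case record the factor $1/\vartheta$.
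   - At a later stage, use the next stack record if there is one. Otherwise open the next box, of size $K$, and use its first annotated record. Abort if there is none. Using a box records the factor $1/\{1-(1-\vartheta)^K\}$.
4. An aborted run scores $0$. A completed run scores $G$ times its recorded factors times $w_L$ of the sizes of the boxes it opened. Output the average score.

**Proof roadmap.** For Algorithm 1, an orthogonal expansion gives one variance term for each set of stages, and these terms produce $\phi_S$. For Algorithm 2, fresh data make the centered scores a martingale, and the overflow of each stack has a geometric tail. Both converses use one construction with hidden signs on nested partitions.

## 6 Interpretation and extensions

**One stage.** For $H=1$ and fixed $\epsilon$, Theorem 2 has the same order as (1). The logarithms $\log(1+nd/N)$ and $\log(en)$ are comparable when $n^{-1/2}\le d/N\le n$. Below that range both rates have order $1/n$, and above it both have order $1$.

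**Surrogates.** Suppose $n_1$ experimental units give draws from a law $q$ on $d$ surrogate values. A second study has $n_2$ binary outcomes, regression $\mu$, and a known surrogate marginal $s\ge\epsilon q$. The minimax risk for $\sum_zq_z\mu_z$ has order

$$\min\Big\{1,\ \frac1{n_1}+\frac1{\epsilon n_2}+\frac d{\epsilon n_1n_2}\Big\}.$$

This is Corollary 1 with two stages, whose lower-bound construction has exactly this form when the first stage has one cell. A known marginal therefore leaves the requirement $\epsilon n_1n_2\gg d$. In general, the budgets in a set $S$ enter its linkage term only through their geometric mean.

**The logarithm.** The factor $\log(1+x_h)$ measures the gain from correcting rare cells. The correction uses variance that is available only when the marginal error exceeds the linkage error. The gain therefore fades as auxiliary records bring these two errors together.

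**Limitations and future work.** The lower bounds need separate samples. If complete trajectories are observed, the upper bounds apply after splitting the sample by stage, but they need not be sharp. Sharpness is in the worst case over designs, and the converse in Theorem 1 uses rules that remember earlier responses. Stationary models that revisit a cell are covered only by unrolling time. The estimators use the overlap levels and alphabet bounds, and their numerical constants are far too conservative for practice.

# Appendices

## A Upper-bound ingredients

**Lemma 1 (Poisson subsamples).** Suppose $n$ of $N$ records are annotated, and let $0\le M\le N$. Outside an event of probability at most $2e^{-n/4}$, one can extract independent samples of $\mathrm{Poi}(n/8)$ annotated records and $\mathrm{Poi}(M/8)$ cell-only records.

*Proof.* Draw the two sizes independently. Use the first $\lfloor n/2\rfloor$ annotated records for the first sample, and the remaining records, at least $N/2$ of them, for the second. Apply $\Pr\{\mathrm{Poi}(\mu)>4\mu\}\le e^{(e-1)\mu-4\mu}\le e^{-2\mu}$ with $\mu=n/8$ and $\mu=N/8$. ∎

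After clipping, the loss is at most $1$. We may therefore analyze exact Poisson samples and add $2e^{-n_h/4}$ to the risk for each nonempty stage.

**Lemma 2 (Budgeted correction).**

(a) For $u>0$, the sequence $f_j(u)$ decreases from $1$ to $0$. For $j\ge1$,
$$f_j(u)\le\min\{1,(4^ju)^{-2}\},\qquad |g_j(k)|\le(16\cdot4^j)^k/k!.$$

(b) We have $|w_L|\le e^{17L}$, and $w_L=0$ if some argument is $0$. For independent $K_i\sim\mathrm{Poi}(u_i)$ with $u_i>0$,
$$0\le1-\mathbb Ew_L(K_1,\dots,K_J)\le\mathbf 1\{8J>L\}+\frac{16}L\sum_i\frac1{u_i}.$$

*Proof.* (a) Monotonicity follows from $\operatorname{sinc}2t=\operatorname{sinc}t\cos t$, and the bound on $f_j$ from $|\operatorname{sinc}t|\le\min\{1,1/t\}$. The Taylor coefficients of $\operatorname{sinc}^4t$ are dominated by those of $e^{4t}$. Hence $|g_j(k)|\le k!(16\cdot4^j)^k/(2k)!$, and $(2k)!\ge(k!)^2$.

(b) Each difference $g_{j-1}-g_j$ vanishes at $0$ and is bounded by $2e^{16\cdot4^j}$. Therefore

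$$|w_L|\le e^{17L}\Big(\sum_{j\ge1}2e^{-4^j}\Big)^J\le e^{17L}.$$

By (a), there are independent integer variables $\Lambda_i\ge1$ with $\Pr(\Lambda_i>j)=f_j(u_i)$. By the definition of $w_L$,

$$\mathbb Ew_L=\Pr\Big(\sum_i4^{\Lambda_i}\le L\Big).$$

Splitting a geometric sum at $4^j=1/u_i$ gives

$$\mathbb E(4^{\Lambda_i}-4)=3\sum_{j\ge1}4^jf_j(u_i)\le8/u_i.$$

If $8J\le L$, exceeding the budget requires $\sum_i(4^{\Lambda_i}-4)>L/2$. Markov's inequality finishes the proof. ∎

**Lemma 3 (Risk of a reweighted g-formula).** Let $\hat Q_z$ be independent random signed measures. Suppose $\mathbb E\hat Q_z=\chi_zP_z$ with $\chi_z\in[0,1]$, and $\operatorname{Var}(\hat Q_zf)\le v_zP_zf^2$ for every function $f$. Let $\tilde\tau$ be the sum in step 4 of Algorithm 1. Then

$$|\mathbb E\tilde\tau-\tau|\le\sum_zp_z(1-\chi_z),\qquad \operatorname{Var}\tilde\tau\le\sum_{A\ne\varnothing}p_{z(A)}\,p_A\prod_{z\in A}v_z.$$

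Here $A$ ranges over sets with at most one cell per stage, $z(A)$ is the earliest cell of $A$, and $p_A$ is the probability that the rule selects all of $A$.

*Proof.* A history uses each cell at most once. So $\mathbb E\tilde\tau=\mathbb E[G\prod_{z\text{ selected}}\chi_z]$, which gives the bias bound.

Substitute $\hat Q_z=\chi_zP_z+E_z$ and expand:

$$\tilde\tau-\mathbb E\tilde\tau=\sum_{A\neq\varnothing}F_A,\qquad F_A=\sum_{y_A}c_A(y_A)\prod_{z\in A}E_z(y_z).$$

The $E_z$ are independent and centered, so the $F_A$ are orthogonal. The covariance matrix of $E_z$ is at most $v_z\operatorname{diag}(P_z)$ in the positive semidefinite order. Taking tensor products gives

$$\mathbb EF_A^2\le\prod_{z\in A}v_z\cdot\sum_{y_A}c_A(y_A)^2\prod_{z\in A}P_z(y_z).$$

Since $G,\chi_z\in[0,1]$, the coefficient $c_A(y_A)$ is nonnegative and at most the probability of selecting all of $A$ when the responses in $A$ are forced to equal $y_A$. That probability is at most $p_{z(A)}$, because no forced response precedes $z(A)$. Its average under $\prod_{z\in A}P_z$ is $p_A$. ∎

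**Lemma 4 (Cell weights).** The measures in Algorithm 1 satisfy the hypotheses of Lemma 3. With $\Gamma_h=\delta_h/\phi_h$ and $z$ ranging over $\mathcal Z_h$,

$$\sum_zp_z(1-\chi_z)\lesssim\delta_h,\qquad \sum_zp_z^2v_z\lesssim\frac1{a_h}+\delta_h^2,\qquad p_zv_z\lesssim\frac{\Gamma_h}{a_h},\qquad v_z\lesssim\frac{\Gamma_hd_h}{a_h\delta_h}.$$

*Proof.* Drop the index $h$. The count $K=K_z$ is Poisson with mean $u=Ns_z/8\ge bp_z/8$. The annotated count is independent of it and has mean $\vartheta u$. So we may take

$$\chi=u\,\mathbb E\psi(K),\qquad v=\frac u\vartheta\mathbb E\psi(K)^2+u^2\operatorname{Var}\psi(K).$$

Note that $\vartheta=a/b$, $\delta=d/(b\ell)$ and $\Gamma=(e^\ell-1)/\ell\ge1$. The first, third and fourth claims follow once we show

$$0\le\chi\le1,\qquad u(1-\chi)\lesssim\frac1\ell,\qquad v\lesssim\frac\Gamma{\vartheta(u+1/\ell)}.\tag{4}$$

First consider $\psi(k)=1/(k+t)$ with $t\ge1$. Jensen's inequality and $u\,\mathbb E(K+1)^{-1}\le1$ give $u/(u+t)\le\chi\le1$. For $r=2,4$, we have $\mathbb E(K+t)^{-r}\le\min\{t^{-r},r!\,u^{-r}\}$. The Poisson Poincaré inequality gives

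$$\operatorname{Var}\psi(K)\le u\,\mathbb E\{\psi(K+1)-\psi(K)\}^2\le u\,\mathbb E(K+t)^{-4}.$$

Hence $v\lesssim1/\{\vartheta(u+t)\}$. If $\ell<1024$, then $t=\max\{1,1/\ell\}\asymp1/\ell$. This proves (4), and also $\sum p_z^2v_z\lesssim1/a$.

Now let $\ell\ge1024$. Shifting the Poisson index and using $g_j(0)=1$ gives $\chi=1-f_j(u)$. Thus $u(1-\chi)\le4^{-j}\lesssim1/\ell$. Lemma 2(a) gives

$$|g_j(k)|\le(\ell/16)^k/k!\le2^{-k}e^{\ell/8},$$

so $\mathbb Eg_j(K+1)^2\le e^{\ell/4}e^{-3u/4}$. Combining this with the case $t=1$ above,

$$v\lesssim\vartheta^{-1}\big\{(u+1)^{-1}+e^{\ell/4}e^{-u/2}\big\}.$$

Since $\ell e^{\ell/4}\lesssim\Gamma$, this proves (4). Finally, $p_z\le8u/b$ and $1/a\le\phi$ give

$$\sum_zp_z^2v_z\lesssim\frac1a+\frac{e^{\ell/4}d}{ab}\lesssim\frac1a+\frac{\Gamma\delta}a\le\frac1a+\delta^2.\qquad∎$$

**Lemma 5 (Replay risk).** With exact Poisson samples and $\epsilon n\ge64$, Algorithm 2 has mean-squared error

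$$\lesssim\frac1{\epsilon n}+\Big(\frac{\vartheta d}{\epsilon nL}\Big)^2.$$

*Proof.* The tuning ensures $0<\vartheta\le1$ and $L>0$, and that either $\vartheta=1$ or $L\ge8H$. We ignore cells with $p_z=0$.

Put $\rho_z=1$ at stage 1 and $\rho_z=\vartheta$ later. The stack at $z$ has size $M_z\sim\mathrm{Poi}(\rho_z\nu s_z)$. Box $q$ has a Poisson size with mean $\nu s_z/\{q(q+1)\}$. All stacks and boxes are independent. Let $\mathcal F_i$ be generated by the stack sizes and everything examined in the first $i$ runs.

*Step 1: Conditional moments.* Given $\mathcal F_{i-1}$, the unused records and unopened boxes keep their original laws. For a cell $z$ whose stack is exhausted, let $u_z$ be the mean size of its next box. Put

$$\Xi_i=\sum_{z\text{ exhausted}}p_z(\rho_z+1/u_z).$$

Fix a complete history $\omega$ and positive box sizes $k_z$ for the exhausted cells on it. The conditional probability that run $i$ completes with this history and these sizes is

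$$\frac{\Pr(\omega)\prod_z\Pr\{\mathrm{Poi}(u_z)=k_z\}}{\text{product of the recorded factors}},$$

where $\Pr(\omega)$ is the probability under the true rule. Recall that $w_L$ vanishes when a size is zero. So the score $X_i$ satisfies

$$\mathbb E(X_i\mid\mathcal F_{i-1})=\mathbb E_\omega[G\,\mathbb E_Kw_L],\qquad \mathbb E(X_i^2\mid\mathcal F_{i-1})\le\mathbb E_\omega\mathbb E_K[w_L^2\cdot\text{factors}],$$

where the box sizes $K$ are independent Poisson variables.

In Lemma 2(b), the indicator is zero if $L\ge8H$. If $\vartheta=1$, it is at most $8J/L=8\sum\rho_z/L$, with the sum over the exhausted cells on $\omega$. In both cases,

$$|\mathbb E(X_i\mid\mathcal F_{i-1})-\tau|\le16\,\Xi_i/L.\tag{5}$$

Every recorded factor is at most $1/\vartheta$. A history with no exhausted cell contributes $1/\vartheta$ to the second moment. One whose only exhausted cell is at stage 1 contributes at most $e^{34L}/\vartheta$. For any other history, single out an exhausted cell $z$ at a later stage. Its factor is at most $1+1/(\vartheta K_z)$, and $\mathbb E[K_z^{-1};K_z\ge1]\le2/u_z$. Such a history contributes at most $e^{34L}\vartheta^{-H}(\vartheta+2/u_z)$. Therefore

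$$\mathbb E(X_i^2\mid\mathcal F_{i-1})\le\vartheta^{-1}+2e^{34L}\vartheta^{-H}\,\Xi_i.\tag{6}$$

*Step 2: Overflow.* Let $D_z$ be the number of runs that select $z$. Put $O_z=D_z-M_z$ and $t_z=\epsilon\nu\rho_zp_z$.

A run survives stage 1 with probability at most $\vartheta$, whichever cell it selects there. So each run selects $z$ with conditional probability at most $\rho_zp_z$. It follows that

$$\mathbb E(2^{D_z}\mid\mathcal F_0)\le e^{I\rho_zp_z}\le e^{t_z/4}.$$

Overlap gives $\mathbb E2^{-M_z}\le e^{-t_z/2}$. Hence $\Pr(O_z\ge j)\le2^{-j}e^{-t_z/4}$ for every integer $j\ge0$.

If $z$ is ever exhausted, then $O_z\ge0$ and its next box always has index at most $O_z+1$. So for every $i$,

$$\Xi_i\le\Xi:=\frac1{\epsilon\nu}\sum_z\mathbf 1\{O_z\ge0\}\{t_z+(O_z+1)(O_z+2)\}.$$

By the tail bound, each summand has a universally bounded second moment. Minkowski's inequality gives $(\mathbb E\Xi^2)^{1/2}\lesssim d/(\epsilon\nu)$.

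*Step 3: Combination.* Split the error into the average of the martingale differences $X_i-\mathbb E(X_i\mid\mathcal F_{i-1})$ and the average conditional bias. Since $I\ge\epsilon\nu/8$, (5) and (6) bound the mean-squared error by a constant times

$$\frac1{\epsilon\nu\vartheta}+\Big(\frac d{\epsilon\nu}\Big)^2\Big(\frac1{L^2}+\frac{e^{34L}}{d\vartheta^H}\Big).$$

The last ratio equals $e^{-L}\le L^{-2}$. Substitute $\nu=n/(16\vartheta)$. ∎

## B Common-marginal lower bounds

**Lemma 6 (Masses that conceal a sign).** For every integer $L\ge1$, there is a random pair $(t,\zeta)\in[1/4,L^2]\times\{\pm1\}$ with $\mathbb E\zeta\ge1/10$ and $\mathbb Et\le10$, which has the following property. If $0<u_0\le1/(16L)$ and $K\mid(t,\zeta)\sim\mathrm{Poi}(u_0t)$, then

$$\mathbb E\big[K\,|\mathbb E(\zeta\mid K)|\big]\le10u_0e^{-L}.$$

*Proof.* Take the $L+2$ points $\frac14,\frac12,1^2,\dots,L^2$. Let $c_t=\prod_{t'\ne t}t'/(t'-t)$ be the Lagrange weights for evaluation at zero. Then $\sum c_t=1$, and $\sum c_tt^r=0$ for $1\le r\le L+1$.

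Euler's sine product gives $|c_{1/4}|,|c_{1/2}|<4$. For the other points,

$$|c_{i^2}|=\frac{2(L!)^2}{(L-i)!(L+i)!}\cdot\frac1{(4i^2-1)(2i^2-1)}\le\frac2{3i^4}.$$

So $1\le\sum|c_t|\le10$ and $\sum|c_t|t\le10$. Draw $t$ with probability proportional to $|c_t|$, and set $\zeta=\operatorname{sign}c_t$. This gives the two moment bounds.

Put $u=u_0t$, so that $2u\le L/8$. Expanding $e^{-u}$ and using the vanishing moments,

$$\mathbb E\big[K|\mathbb E(\zeta\mid K)|\big]=\sum_{k\ge0}\frac{|\mathbb E\,\zeta e^{-u}u^{k+1}|}{k!}\le\sum_{r\ge0}\frac{2^r}{r!}|\mathbb E\,\zeta u^{r+1}|\le\mathbb Eu\sum_{r>L}\frac{(L/8)^r}{r!}.$$

The last sum is at most $\sum_{r>L}(e/8)^r\le e^{-L}$. ∎

**The linkage design.** Fix stages $h_1<\dots<h_T$ and call them levels $1,\dots,T$. In this construction and Lemma 7, subscripts on $n,N,\epsilon,a,b$ refer to levels. The other stages are empty. Fix powers of two $k_1,\dots,k_T$, a distinguished level $j$, and $0<\beta\le1/2$.

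The *nodes* of level $i$ are the $k_i$ dyadic subintervals of $[0,1)$ of length $1/k_i$. Nodes of different levels count as distinct. The cells of level 1 are its nodes. The cells of level $i\ge2$ are pairs $(v,B)$ of a node and a sign.

The unknown parameters are signs: a global sign $\iota$, a sign $\sigma_v$ for each node of levels $2,\dots,T$, and a sign $\zeta_v$ for each node of level $j$. The responses are as follows.

- A level-1 cell $v$ returns $(\xi,B_1)$. Here $\xi$ is uniform among the dyadic intervals of length $1/\max_ik_i$ inside $v$. Writing $v_i(\xi)$ for the level-$i$ node containing $\xi$,
$$B_1=\iota\,\zeta_{v_j(\xi)}\prod_{i\ge2}\sigma_{v_i(\xi)}.$$
- A cell $(v,B)$ returns $B\sigma_v$.

With probability $1-\beta$, the rule skips everything and pays $0$. Otherwise it selects a uniform level-1 node. At each level $i\ge2$ it then selects $(v_i(\xi),B_{i-1})$ and calls the response $B_i$. It pays $(1+B_T)/2$.

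The $\sigma$'s cancel along the path. With $\bar\zeta$ the average of the $\zeta_v$,

$$\tau=\frac\beta2(1+\iota\bar\zeta),\qquad p_z\le\beta/k_i\ \text{ at level }i.$$

Define

$$\Psi(\beta)=a_1\beta\prod_{i=2}^T\frac{2a_i\beta}{k_i}.$$

**Lemma 7 (Linkage bound).** The minimax risk of this design is $\gtrsim\beta^2$ in each of the following cases.

(a) $\Psi(\beta)\le1/2$. All marginals may be known.

(b) $k_j\ge10^5$, and for some integer $L\ge1$,
$$\beta\le\min\Big\{10^{-4},\frac{k_j}{4096\,b_jL}\Big\},\qquad\Psi(\beta)\le10^{-4}e^L.$$

*Proof.* Let the $\sigma_v$ be independent uniform signs. We test $\iota=1$ against $\iota=-1$.

*Step 1: A sign-flipping map.* The *skeleton* of the data consists of the cells of all records and the intervals $\xi$ in the level-1 responses. Its law will not depend on $\iota$ or $\sigma$.

Let $A_v$ be the number of annotated records at node $v$. Call a node *seen* if it belongs to level 1 or has $A_v\ge1$. Call an annotated record in a level-1 cell *linked* if all of $v_1(\xi),\dots,v_T(\xi)$ are seen.

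Order the levels by increasing $k_i$, breaking ties arbitrarily. The nodes then form a forest under inclusion, and each $\xi$ determines a root-to-leaf chain. Define two sets from the skeleton:

- $\mathcal V$ is the set of level-$j$ nodes of linked records.
- $\mathcal W$ is the set of unseen nodes whose proper ancestors are all seen and all outside $\mathcal V$.

The chain of each annotated level-1 record meets $\mathcal V\cup\mathcal W$ exactly once. Indeed, suppose it contains $v\in\mathcal V$. Then $v$ and its ancestors are seen, so every unseen node on the chain lies below $v$ and is outside $\mathcal W$. If the chain avoids $\mathcal V$, the record is not linked, and its first unseen node is its only node in $\mathcal W$.

Now flip $\iota$, the signs $\zeta_v$ on $\mathcal V$, and the signs $\sigma_v$ on $\mathcal W$. Every observed $B_1$ changes twice, and no seen $\sigma_v$ changes. So the data are unchanged. The flip also preserves the law of $\sigma$ given the skeleton.

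*Step 2: Case (a).* Take $\zeta\equiv1$, and give every cell of level $i$ mass $s_z=\epsilon_i\beta/k_i$. Overlap holds. The expected number of annotated level-1 records is $a_1\beta$, and $\mathbb EA_v=2a_i\beta/k_i$ at level $i\ge2$. By independence across stages, the expected number of linked records is at most $\Psi(\beta)$.

If there is no linked record, Step 1 shows that the two conditional data laws agree. So their total variation distance is at most $1/2$. The two targets are $0$ and $\beta$, and the two-point testing bound gives risk at least $\beta^2/16$.

*Step 3: The prior in case (b).* Keep the marginals of Step 2 at levels other than $j$. At level $j$, draw $(t_v,\zeta_v)$ independently from Lemma 6. Give each cell of node $v$ raw mass $8\epsilon_j\beta t_v/k_j$, give $\circ$ raw mass $1$, and normalize.

By Markov's inequality, the total raw mass exceeds $2$ with probability at most $160\beta\le0.016$. Otherwise overlap holds, because $t_v\ge1/4$.

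Replace the level-$j$ samples by Poisson samples, with annotated intensity $8n_j$ times the raw mass and auxiliary intensity $8N_j$ times the raw mass. For $M\ge1$,

$$\Pr\{\mathrm{Poi}(8M)<M\}\le(8e^{-7})^M<0.008.$$

So any estimator for the original experiment can be applied, except with probability $0.016$.

Let $\kappa\in\{1,2\}$ be the number of cells per level-$j$ node. The total count $K_v$ at such a node is $\mathrm{Poi}(u_0t_v)$, where

$$u_0=64\kappa(n_j+N_j)\epsilon_j\beta/k_j\le1/(16L).$$

Given the skeleton, the $\zeta_v$ are independent with means $\eta_v=\mathbb E(\zeta_v\mid K_v)$. Each record is annotated with probability $n_j/(n_j+N_j)$, so Lemma 6 gives

$$\mathbb E[A_v|\eta_v|]\le640\,e^{-L}\,\kappa a_j\beta/k_j.$$

*Step 4: Testing in case (b).* Flipping the $\zeta_v$ on $\mathcal V$ changes their conditional law by at most $\sum_{v\in\mathcal V}|\eta_v|$ in total variation. By Step 1, the distance between the two data laws is at most

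$$\mathbb E\sum_{\text{annotated level-1 records}}|\eta_{v_j(\xi)}|\prod_{i\ge2}A_{v_i(\xi)}\le640\,e^{-L}\Psi(\beta)\le0.064.$$

The first inequality uses independence across stages, and holds both for $j=1$ and for $j\ge2$.

By Chebyshev's inequality, $\bar\zeta\ge1/20$ except with probability $400/k_j\le0.004$. On that event, $\iota(\tau-\beta/2)\ge\beta/40$.

Given an estimator with worst-case risk $r$, test by the sign of $\hat\tau-\beta/2$. Each error probability is at most $0.036+1600r/\beta^2$, and their sum is at least $0.936$. Hence $r\ge\beta^2/4000$. ∎

**Lemma 8 (Parametric floor).** For each stage $h$, some one-cell design has minimax risk $\gtrsim\min\{1,1/a_h\}$, even with known marginals.

*Proof.* Let the rule always select one cell at stage $h$, with sampling mass $\epsilon_h$. The payoff is its binary response, with mean $1/2$ or $1/2+\Delta$, where $\Delta=\min\{1/2,1/(4\sqrt{a_h})\}$. The Kullback–Leibler divergence of the second data law from the first is at most $4a_h\Delta^2\le1/4$. Pinsker's inequality and the two-point bound give risk $\gtrsim\Delta^2$. ∎

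## C Proofs of the main results

### Proof of Theorem 1

*Upper bound.* By Lemmas 3 and 4, the bias is $\lesssim\sum_h\delta_h$. The singleton sets $A$ contribute $\lesssim\sum_h(a_h^{-1}+\delta_h^2)$ to the variance.

Consider the sets $A$ whose stages are $S=\{h_1<\dots<h_T\}$, with $T\ge2$. Bound $p_zv_z$ at the first stage, and $v_z$ at the third and later stages, by their maxima. The sum of $p_A$ over the sets with a given second cell $z$ is at most $p_z$. So, up to a constant depending on $H$, these sets contribute at most

$$\frac{\Gamma_{h_1}}{a_{h_1}}\cdot\frac{\Gamma_{h_2}d_{h_2}}{a_{h_2}}\prod_{i\ge3}\frac{\Gamma_{h_i}d_{h_i}}{a_{h_i}\delta_{h_i}}=\frac{\phi_S^T\prod_{h\in S}\Gamma_h}{\prod_{i\ge3}\delta_{h_i}}\le\delta_{h_1}\delta_{h_2}.$$

The inequality uses $\phi_S\Gamma_h\le\phi_h\Gamma_h=\delta_h$ for $h\in S$. Sum over $S$, and add $\sum_h2e^{-n_h/4}\lesssim\sum_h1/a_h$ from Lemma 1. Clipping gives the minimum with $1$.

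*Lower bound.* By Lemma 8, it suffices to show $R\gtrsim_H\min\{1,\delta_h^2\}$ for each $h$.

Choose $S\ni h$ with $\phi_S=\phi_h$. Use the linkage design on $S$, with stage $h$ as the distinguished level. Let $k_i$ be the largest power of two not exceeding $d_{h_i}/2$. Then the alphabet bounds hold, $k_i>d_{h_i}/4$, and

$$\Psi(\beta)\le(8\beta/\phi_h)^{|S|}.$$

Lemma 7(a) with $\beta=\min\{1/2,\phi_h/16\}$ gives $R\gtrsim\min\{1,\phi_h^2\}$. By (3), this suffices if $x_h\le1$ or $d_h<4\cdot10^5$.

Otherwise take

$$L=\lceil H\log(1+x_h)\rceil+10,\qquad\beta=\min\Big\{10^{-4},\frac{d_h}{16384\,b_hL}\Big\}.$$

Then $8\beta/\phi_h\le x_h$, so $\Psi(\beta)\le(1+x_h)^H\le e^{L-10}\le10^{-4}e^L$. Lemma 7(b) applies, and $\beta\gtrsim\min\{1,\delta_h/H\}$. ∎

### Proof of Theorem 2

The quantity $n_{\rm eff}$ increases with $N$. Evaluating it at $N=n$ and $N=\infty$ gives

$$n\log d\le n_{\rm eff}\le nH_*d^{1/H_*}.\tag{7}$$

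Also $H_*\le2\log d$.

*Upper bound.* We may assume $\epsilon n\ge64$ and $d\le n_{\rm eff}$, since otherwise the claimed rate has order one. The tuning gives $n/\vartheta\le N$, so Lemma 1 applies. It adds at most $2\min\{H,d\}e^{-n/4}$ to the risk.

If $H_*=1$, then $\min\{H,d\}\le2$. If $H_*\ge2$, then (7) gives $d\le2n\sqrt d\log d$, so $d\lesssim n^4$. In either case the added term is $\lesssim1/n$.

By Lemma 5, it remains to check that $nL/\vartheta\gtrsim n_{\rm eff}$. Put $x=nd^{1/H_*}/N$.

- If $\log d<280H$, then $d^{1/H_*}\le e^{280}$. So $n_{\rm eff}\lesssim n\log d=35nL/\vartheta$.
- If $\log d\ge280H$ and $x\ge e^{280}$, then $H_*=H$ and $\vartheta=n/N$. So $nL/\vartheta=NH(\log x)/35\gtrsim n_{\rm eff}$.
- If $\log d\ge280H$ and $x<e^{280}$, then $H_*=H$ and $L=8H$. So $nL/\vartheta=8e^{-280}nHd^{1/H}\gtrsim n_{\rm eff}$ by (7).

*Lower bound.* Lemma 8 gives the parametric term. By (7), it also covers $d<4\cdot10^5$.

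For larger $d$, put

$$T=H_*,\quad a=\epsilon n,\quad b=\epsilon N,\quad\phi=\frac{d^{1-1/T}}{aT},\quad\delta=\frac d{\epsilon n_{\rm eff}}.$$

Then $x=d/(bT\phi)$ and $\delta=\phi x/\log(1+x)$, read as $\delta=\phi$ when $x=0$.

Use the linkage design on the first $T$ stages, with $j=1$. Let $k_1$ be the largest power of two not exceeding $d/2$. For $i\ge2$, let $k_i$ be the largest power of two not exceeding $d/(4T)$. The design has at most $d$ cells, and

$$\Psi(\beta)\le a\beta\Big(\frac{16Ta\beta}d\Big)^{T-1}\le\Big(\frac{16\beta}\phi\Big)^T.$$

If $x\le1$, then $\delta\lesssim\phi$. Apply Lemma 7(a) with $\beta=\min\{1/2,\phi/32\}$.

If $x>1$, take

$$L=\lceil T\log(1+x)\rceil+10\le17\,T\log(1+x),\qquad\beta=\min\Big\{10^{-4},\frac d{16384\,bL}\Big\}.$$

Then $16\beta/\phi\le xT/(1024L)\le x$, so $\Psi(\beta)\le e^{L-10}$. Lemma 7(b) applies, and $\beta\gtrsim\min\{1,\delta\}$.

Finally, $k_1\ge k_2=\dots=k_T$. So the current cell and its response determine the next cell. The design is therefore an episodic Markov model with a known initial law and a binary terminal reward. The same is true of the design in Lemma 8. ∎

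### Proof of Corollary 1

Part 1 is Theorem 1 with $\delta_h=\phi_h$. Part 2 follows by solving the rate in Theorem 2 for $n$ at $N=\infty$.

For part 3, $N\ge nd^{1/H_*}$ means $x\le1$. Then $\log(1+x)\ge x\log2$, so $n_{\rm eff}$ is within a constant factor of its value at $N=\infty$. If $H\ge\log d$, then $d^{1/H_*}\le e$, and both sides of (7) have order $n\log d$. ∎
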